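\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{fact}[lem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Approximability of Indivisible Coflow Scheduling\\ as the Number of Identical Cores Grows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coflow is a group of data transfers that completes when its last transfer ends. For indivisible coflows on $m$ identical network cores with $N$ ports, Chen gave a $4m$-approximation for the total weighted completion time ($4m+1$ with release times). This paper asks for which $m$ a linear ratio is necessary, and what replaces it afterwards. Unless $\mathrm{P}=\mathrm{NP}$, the ratio $(2-\eps)m$ is unattainable for every number of cores up to $(\ln N)^{1-\eta}$, for any fixed $\eps,\eta>0$. Unless NP has algorithms of running time $\nu^{O(\ln\ln\nu)}$, the best ratio is $\min\{m,\ln N/\ln\ln N\}$ up to a factor $O(\ln\ln N)$, for every $m\le N$.

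For coflows with at most $\Delta$ flows we obtain tight bounds, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. With $B=\ln\Delta/\ln\ln\Delta$, the best ratio is $\Theta(\min\{m,B\})$. For the related goal of finishing almost all coflows early, without release times, we also find the leading constant: the best factor is $(1+o(1))\,mB/(m+B)$ as $\Delta\to\infty$, uniformly in $m$. The matching algorithm rounds a semidefinite program.
\end{abstract}

\section{Introduction}
A stage of a data-parallel application often cannot start until a whole batch of transfers has arrived. Chowdhury and Stoica~\cite{CS} named such a batch a coflow. Most of the theory treats the network as one switch. Chen~\cite{Chen} considered $m$ identical switches, or cores, that connect the same servers. In his indivisible model, all flows of a coflow must use the same core.

For this model Chen proved the ratios $4m$ without release times and $4m+1$ with them. Such a guarantee does not require using more than one core. One core can simulate $m$ cores in turn with slowdown $m$, so an $r$-approximation for one core is an $rm$-approximation for $m$ cores. We ask how many cores there must be before an efficient algorithm can profit from them in the worst case, and how much it can then gain.

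\subsection{Related Work}
On one core, the ratios $4$ and $5$ of \cite{SG,AKPY} were improved by Rohwedder and Schnaars~\cite{RS}, and then to $2.77$ and $3.17$ by Cherniavskii \emph{et al.}~\cite{Cher}. Diagonal demand matrices give the concurrent open shop, which has a $2$-approximation without release times~\cite{MQSSU}. By simulation, such instances have a $2m$-approximation on $m$ cores. Later work on indivisible coflows gave a faster algorithm with Chen's ratios~\cite{Chen2} and a $2m$-approximation for the makespan~\cite{CC}.

The factor $2-\eps$ is hard on one core, by Bansal and Khot~\cite{BK} under the Unique Games Conjecture and by Sachdeva and Saket~\cite{SS} under $\mathrm{P}\ne\mathrm{NP}$. These papers, and that of Guruswami and Lee~\cite{GL}, use hypergraphs that have either a balanced colouring or no large independent set. We use the same connection to scheduling. For a constant $m$, a linear lower bound can be read off from such hypergraphs, and we do not claim that case as new. The difficulty is to keep the hypergraph small, or sparse, as $m$ grows.

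The makespan version without release times is vector scheduling~\cite{CK} in dimension $d=2N$. It has an $O(\ln d/\ln\ln d)$-approximation~\cite{HS,IKKP}. The closest lower bounds are those of Sandeep~\cite{San}. He proved hardness $(\ln d)^{1-\eta}$ unless NP has zero-error quasi-polynomial algorithms, and NP-hardness for every fixed power of $\ln\ln d$. Those theorems do not relate the ratio to the number of machines.

\subsection{Our Contributions}
The \emph{width} of an instance is the largest number of nonzero flows in a coflow. For a bound $\Delta\ge16$ on the width, put
\[
B=\frac{\ln\Delta}{\ln\ln\Delta},\qquad \rho=\frac{mB}{m+B},\quad\text{so that}\quad \frac1\rho=\frac1m+\frac1B .
\]
We write (H) for the hypothesis $\mathrm{NP}\not\subseteq\mathrm{DTIME}(\nu^{O(\ln\ln\nu)})$. We write (U) for the Unique Games Conjecture~\cite{Khot} together with $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A proof of that conjecture has been announced~\cite{UG}, but we keep it as a hypothesis.

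\begin{enumerate}
\item \emph{A linear ratio is necessary almost up to $\ln N$ cores.} The ratio $(2-\eps)m$ is NP-hard for $m\le(\ln N)^{1-\eta}$. Under (H) it is unattainable for $m\le c_\eps\ln N/(\ln\ln N)^2$. This remains true if the algorithm is given polylogarithmically many extra cores (Theorem~\ref{thm:grow}). The same proof shows that beating the one-machine schedule for vector scheduling by a constant factor is NP-hard for up to $(\ln d)^{1-\eta}$ machines.

\item \emph{The range of $m$ is nearly the largest possible.} Changing the core assignment in Chen's algorithm gives the ratio $(2+o(1))B=O(\ln N/\ln\ln N)$ (Theorem~\ref{thm:list}). Under (U), the best ratio is $\Theta(\min\{m,B\})$ for all fixed $m$ and $\Delta$ (Corollary~\ref{cor:all}).

\item \emph{An exact law joins the two regimes.} Suppose that there are no release times and that almost all the weight can be finished by time $T^*$. For large $\Delta$, a randomized algorithm finishes almost all the weight by time $(1+\eps)\rho T^*$ (Theorem~\ref{thm:sdp}). Under (U), no efficient algorithm finishes even an $\eps$ fraction by time $(1-\eps)\rho T^*$ (Theorem~\ref{thm:width}). At $m=B$, the factor $\rho$ is half of what one core or a uniformly random assignment guarantees.
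\end{enumerate}
All lower bounds hold for unit weights, zero release times and diagonal demand matrices.

\subsection{Organization}
Section~\ref{sec:pre} fixes the model and turns hypergraphs into coflows. Sections~\ref{sec:grow} and~\ref{sec:width} prove the lower bounds in terms of $N$ and $\Delta$. Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:res} compares the bounds, and Section~\ref{sec:end} lists what remains open.

\section{Notation and Preliminaries}\label{sec:pre}
Each of the $m$ cores has $N$ input ports and $N$ output ports, all of capacity one. Coflow $k$ has a weight $w_k>0$, an integer release time $r_k$, and integer demands $d_{ijk}$ from input $i$ to output $j$, not all zero. Its load $L_{pk}$ is its total demand at the input or output port $p$. A schedule assigns each coflow to one core and transmits its flows preemptively. The cost is $\sum_k w_kC_k$, where $C_k$ is the completion time of coflow $k$. We write $W=\sum_kw_k$.

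Our theorems hold whether ports may be shared fractionally or each unit time slot must carry a matching. Every schedule we construct is of the second kind, and every lower bound on a completion time uses only port capacities and release times.

A hypergraph $\mathcal H$ of rank $n$ has a vertex set $V$, and its hyperedges are multisets of at most $n$ vertices. Vertices of a hyperedge are always counted with multiplicity. A colouring of some of the vertices is \emph{$T$-balanced} if no hyperedge has more than $T$ vertices of one colour.

For an integer $t\ge1$, the instance $I(\mathcal H,t)$ has one input--output pair for each hyperedge and one for each vertex. Each vertex $v$ gives $t$ identical coflows, its \emph{copies}, with weight $1$ and release time $0$. A copy sends one unit on the pair of $v$, and one unit on the pair of a hyperedge for each occurrence of $v$ in it. The width is at most one more than the maximum degree.

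\begin{lem}\label{lem:yes}
Suppose that all but $\xi|V|$ vertices have a $T$-balanced colouring with $K$ colours, and that $Kt\le qm$, where $T$ and $q$ are positive integers. Then $I(\mathcal H,t)$ has a schedule in which all but a $\xi$ fraction of the coflows finish by time $qT$, and the average completion time is at most $(q+1)T/2+\xi(qT+nt)$.
\end{lem}
\begin{proof}
Group the coloured coflows by colour and copy number. There are at most $qm$ groups, and each can be sent on one core in $T$ slots. Send them in $q$ waves of $m$ groups, larger groups first. The waves have nonincreasing sizes, so the average wave number of a coloured coflow is at most $(q+1)/2$. Then send the other coflows on one core, which takes at most $nt$ slots.
\end{proof}

Call a coflow \emph{early} if it finishes strictly before time $n$.

\begin{lem}\label{lem:no}
Fix a schedule of $I(\mathcal H,t)$ and a core. Let $S_r$ be the set of vertices with at least $r$ early copies on that core. Then $S_r$ contains fewer than $n/r$ vertices of each hyperedge. The number of early coflows on the core is at most $\min\{n|S_1|,\ |S_1|+n|S_2|\}$, and it equals $|S_1|$ if $t=1$.
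\end{lem}
\begin{proof}
The early coflows of a core put less than $n$ units on each port. For the ports of hyperedges, this is the first claim. For the ports of vertices, it says that each vertex has fewer than $n$ early copies on the core, which gives the second.
\end{proof}

A \emph{label cover} instance is a biregular bipartite multigraph with sides $A$ and $U$, two alphabets $\Sigma_A,\Sigma_U$ of size at most $R$, and a map $\pi_e:\Sigma_A\to\Sigma_U$ for each edge $e$. We write $u_e$ for the endpoint of $e$ in $U$, and $D$ for the degree on side $A$. A labelling $\ell$ satisfies $e=(a,u)$ if $\pi_e(\ell(a))=\ell(u)$. The value is the largest fraction of edges that a labelling satisfies.

\begin{fact}\label{fact:lc}
Given $s\in(0,1/2)$, a 3SAT formula of size $\nu$ can be mapped to a label cover instance with $D\le s^{-O(1)}$, whose value is $1$ if the formula is satisfiable and at most $s$ otherwise. Either of the following can be achieved.
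\begin{enumerate}
\item[(a)] The size and the running time are $\nu^{O(\ln(1/s))}$, and $R\le s^{-O(1)}$.
\item[(b)] For any fixed $\gamma>0$, there are $(\nu/s)^{O(1)}$ vertices, $\ln R=O(s^{-\gamma})$, and the running time is polynomial in $\nu$, $1/s$ and $R$. The constants depend on $\gamma$.
\end{enumerate}
\end{fact}
Part (a) is the PCP theorem with parallel repetition~\cite{ALMSS,Raz}. For (b), take the instances of Moshkovitz and Raz~\cite{MR} with soundness $s_0$. They have size $\nu^{1+o(1)}s_0^{-O(1)}$, and their degrees and $\ln R$ are $s_0^{-O(1)}$; see also \cite[Theorems 2.7 and 2.8]{San}. By Dinur and Steurer~\cite{DS}, their $k$-fold repetition has soundness at most $(4s_0)^{k/4}$. Take $k$ to be a large constant and $s_0=s^{4/k}/4$.

The Unique Games Conjecture concerns instances in which both alphabets are $[R]$ and every $\pi_e$ is a bijection. It states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

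\section{Lower Bound for a Growing Number of Cores}\label{sec:grow}
Reductions such as those of \cite{SS,GL} use the long code, whose size is exponential in $R$. We use pairwise independent hash functions instead. To compensate, we include \emph{every} local hyperedge that is balanced under all labels.

Fix a label cover instance, positive integers $K\ge2$, $n$ and $T$, and a number $\eps\in(0,1/2]$. Let $P$ be the least prime that is at least $\max\{R,K/\eps\}$, and regard $\Sigma_U$ as a subset of $\mathbb Z_P$. For $x=(x',x'')\in X=\mathbb Z_P^2$ and a label $b$, put
\[
x(b)=\bigl((x'b+x'')\bmod P\bigr)\bmod K .
\]
For uniform $x$, the colours $x(b)$ are pairwise independent. Each equals $c$ with a probability $p_c\le1/K+1/P\le(1+\eps)/K$ that does not depend on $b$.

The vertex set is $V=U\times X$. Consider $a\in A$ and a sequence $(e_1,x_1),\dots,(e_n,x_n)$, where each $e_i$ is an edge at $a$ and $x_i\in X$. Call the sequence \emph{safe} if
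\[
\bigl|\{i: x_i(\pi_{e_i}(\sigma))=c\}\bigr|\le T\qquad\text{for all }\sigma\in\Sigma_A\text{ and all colours }c .
\]
Each safe sequence gives the hyperedge $\{(u_{e_i},x_i):i\in[n]\}$. There are at most $|A|(DP^2)^n$ hyperedges, and they can be listed by trying all sequences.

\subsection{Analysis}
\begin{lem}\label{lem:comp}
If the label cover instance has value $1$, then all of $V$ has a $T$-balanced colouring with $K$ colours.
\end{lem}
\begin{proof}
Let $\ell$ satisfy every edge, and give $(u,x)$ the colour $x(\ell(u))$. For a hyperedge that comes from $a$, apply safety with $\sigma=\ell(a)$.
\end{proof}

\begin{lem}\label{lem:sound}
Let $\delta\in(0,1)$. Suppose that the value is at most $s=(\eps\delta/(2K))^3$ and that
\begin{equation}\label{eq:tail}
RK\cdot\Pr\bigl[\mathrm{Bin}\bigl(n,(1+2\eps)/K\bigr)>T\bigr]<1 .
\end{equation}
Then every $S\subseteq V$ with $|S|\ge\delta|V|$ contains all $n$ vertices of some hyperedge.
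\end{lem}
\begin{proof}
Let $f_u:X\to\{0,1\}$ indicate whether $(u,x)\in S$, and put
\[
\beta_u(b,c)=\E_x\bigl[f_u(x)\,(\mathbf 1[x(b)=c]-p_c)\bigr].
\]
For fixed $c$, the functions $\mathbf 1[x(b)=c]-p_c$ with $b\in\Sigma_U$ are orthogonal and have squared norm at most $p_c$. Bessel's inequality gives $\sum_b\beta_u(b,c)^2\le p_c$, so $\sum_{b,c}\beta_u(b,c)^2\le1$. With $\theta=s^{1/3}$, the list
\[
\mathcal L_u=\{b:\beta_u(b,c)>\theta\text{ for some }c\}
\]
therefore has at most $\theta^{-2}$ elements.

For $a\in A$ and a uniform edge $e$ at $a$, define
\[
\mu(a)=\E_{e,x}f_{u_e}(x),\qquad g(a)=\max_{\sigma\in\Sigma_A}\Pr_e[\pi_e(\sigma)\in\mathcal L_{u_e}].
\]
Label each $a$ by a maximizing $\sigma$, and each $u$ with a nonempty list by a random element of that list. In expectation this satisfies at least a fraction $\theta^2\,\E_ag(a)$ of the edges. Hence $\E_ag(a)\le s/\theta^2=\theta$. By biregularity, $\E_a\mu(a)\ge\delta$. Since $2\theta=\eps\delta/K$, some $a$ satisfies
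\[
\theta+g(a)\le\eps\mu(a)/K .
\]
In particular $\mu(a)>0$. For this $a$, every $\sigma$ and every $c$,
\begin{align*}
\Pr_{e,x}\bigl[(u_e,x)\in S\text{ and }x(\pi_e(\sigma))=c\bigr]
&=p_c\mu(a)+\E_e\beta_{u_e}(\pi_e(\sigma),c)\\
&\le p_c\mu(a)+\theta+g(a)\le\frac{1+2\eps}{K}\,\mu(a).
\end{align*}
Now draw $n$ independent pairs $(e,x)$, each conditioned on $(u_e,x)\in S$. For given $\sigma$ and $c$, a pair has $x(\pi_e(\sigma))=c$ with probability at most $(1+2\eps)/K$. By \eqref{eq:tail} and a union bound over $\sigma$ and $c$, the sequence is safe with positive probability. Its hyperedge lies in $S$.
\end{proof}

In the next two theorems, $m=m(N)\ge1$ is any function computable in time polynomial in $N$, and the bounds on it are required for large $N$. The algorithm only has to handle instances with $N$ ports on each side and $m(N)$ cores.

\begin{thm}\label{thm:grow}
Fix $\eps,\eta\in(0,1)$ and $\kappa\ge2$. There is a $c>0$ such that no polynomial-time algorithm has ratio $(2-\eps)m$ in either of the following cases:
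\begin{enumerate}
\item[(i)] $m\le(\ln N)^{1-\eta}$ and $\mathrm{P}\ne\mathrm{NP}$;
\item[(ii)] $m\le c\ln N/(\ln\ln N)^2$ and (H) holds.
\end{enumerate}
This remains true if the algorithm may use $M=\lfloor(\ln N)^\kappa\rfloor$ cores while the optimum uses $m$. The same holds for the makespan, with the ratio $(1-\eps)m$.
\end{thm}
\begin{proof}
We may assume $\eps\le1/10$, and we rescale $\eps$ at the end. Given a formula of large size $\nu$, take $N=\nu^C$ in case (i) and $N=\nu^{C\lceil\ln\ln\nu\rceil}$ in case (ii), for a large integer constant $C$. Put
\[
q=\lceil1/\eps\rceil,\qquad K=qm,\qquad \delta=\eps/M,\qquad s=(\eps\delta/(2K))^3 .
\]
Then $1/s\le(\ln N)^{3\kappa+4}$. In case (i), apply Fact~\ref{fact:lc}(b) with $\gamma=\eta/(9\kappa+12)$. In case (ii), apply Fact~\ref{fact:lc}(a). The constants there do not depend on $C$, so for large $C$ the label cover instance has at most $N^{1/3}$ vertices. Build $\mathcal H$ with
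\[
T=\lceil7\eps^{-2}\ln(RK)\rceil,\qquad n=\lfloor KT/(1+4\eps)\rfloor\ge(1-5\eps)KT .
\]
The binomial variable in \eqref{eq:tail} has mean at most $T/(1+\eps)$. By the Chernoff bound, it exceeds $T$ with probability at most $e^{-\eps^2T/6}<1/(RK)$. So \eqref{eq:tail} holds.

We next count ports. In case (i), both $T$ and $\ln(DP^2)$ are $O((\ln N)^{\eta/3})$, so $n\ln(DP^2)=O((\ln N)^{1-\eta/3})$. In case (ii), both are $O(\ln\ln N)$, so $n\ln(DP^2)=O(m(\ln\ln N)^2)$. For small $c$ and large $\nu$, we get $(DP^2)^n\le N^{1/3}$ in both cases. Thus $I(\mathcal H,1)$ uses at most $N$ port pairs and is built in time polynomial in $N$. We pad it with unused ports.

If the formula is satisfiable, Lemmas~\ref{lem:comp} and~\ref{lem:yes} give a schedule on $m$ cores with makespan at most $qT$ and average completion time at most $(1+\eps)qT/2$.

If it is not, consider any schedule on $M$ cores. By Lemmas~\ref{lem:no} and~\ref{lem:sound}, each core has fewer than $\delta|V|$ early coflows. So less than an $\eps$ fraction of all coflows are early. The makespan is at least $n$, and the average completion time is at least $(1-\eps)n$.

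The two gaps are at least $(1-5\eps)m$ and $(1-7\eps)2m$.
\end{proof}

With more cores, the same construction works for a constant $T$.

\begin{thm}\label{thm:many}
Assume (H) and fix $\eta\in(0,1]$. If $(\ln N)^{1+\eta}\le m\le N$, then no polynomial-time algorithm has ratio $c\eta\ln N/\ln\ln N$, where $c>0$ is an absolute constant.
\end{thm}
\begin{proof}
Choose $N$ as in case (ii) above. Put $\eps=1/2$, $K=\lfloor(\ln N)^{1+\eta}\rfloor$ and $\delta=1/(4K\ln N)$, and apply Fact~\ref{fact:lc}(a) with $s=(\eps\delta/(2K))^3$. Then $RK$ and $DP^2$ are at most $(\ln N)^{c_1}$ for an absolute constant $c_1\ge1$. Take
\[
n=\Bigl\lfloor\frac{\ln N}{3c_1\ln\ln N}\Bigr\rfloor,\qquad T=\lceil c_1/\eta\rceil+1,\qquad t=\lfloor m/K\rfloor .
\]
Again $(DP^2)^n\le N^{1/3}$. The probability in \eqref{eq:tail} is at most $(2n/K)^T\le(\ln N)^{-\eta T}$, so \eqref{eq:tail} holds.

If the formula is satisfiable, all of $I(\mathcal H,t)$ can be finished by time $T$, by Lemma~\ref{lem:yes} with $q=1$. Otherwise, Lemmas~\ref{lem:no} and~\ref{lem:sound} allow at most $mn\delta|V|\le2Ktn\delta|V|\le t|V|/2$ early coflows. The average completion time is then at least $n/2$, and the gap is $n/(2T)$.
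\end{proof}

\section{Lower Bound for Coflows of Bounded Width}\label{sec:width}
Theorem~\ref{thm:grow} loses a factor $\ln\ln N$ in the range of $m$ because $T$ is not constant. Unique games allow $T=1$. The degree of the hypergraph is then governed by the probability that a random hyperedge falls inside a small set, and we need the exact exponent of that probability.

The reduction follows the usual composition of unique games with a dictatorship test~\cite{KKMO}, followed by random sparsification as in \cite{Tre,AKS}. Fix integers $K>n\ge2$ with $n$ even, and a noise rate $\alpha>0$. Given a unique game, let $V=U\times[K]^R$. A \emph{random hyperedge} is drawn as follows.
\begin{enumerate}
\item Choose $a\in A$ uniformly, and $n$ independent uniform edges $e_1,\dots,e_n$ at $a$.
\item Independently for each $\sigma\in[R]$, choose a uniform sequence $z_1(\sigma),\dots,z_n(\sigma)$ of \emph{distinct} colours in $[K]$.
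\item Define $x_i\in[K]^R$ by $x_i(\pi_{e_i}(\sigma))=z_i(\sigma)$. Resample each coordinate of each $x_i$ uniformly, independently with probability $\alpha$.
\item Output $(u_{e_1},x_1),\dots,(u_{e_n},x_n)$.
\end{enumerate}

We use two known results. The first is the multidimensional invariance principle~\cite{Mos,IM}. The second is the reverse H\"older inequality of Chen, Dafnis and Paouris~\cite{CDP}.

\begin{fact}\label{fact:inv}
Let $Y=(Y_1,\dots,Y_j)$ be a finitely supported random vector of mean zero, where each $Y_i\in\mathbb R^{K-1}$ has identity covariance. Let $G=(G_1,\dots,G_j)$ be the centred Gaussian vector with the same covariance as $Y$. For all $\alpha,\eps'>0$ and every Lipschitz $\Psi:\mathbb R^j\to\mathbb R$, there is a $\tau>0$ such that the following holds for all $R$. Let $Q$ be a polynomial in $R$ blocks of $K-1$ variables, affine in each block. Suppose that its variance is at most $1$, each block has influence at most $\tau$, and its squared coefficients above degree $d$ sum to at most $(1-\alpha)^{2d}$ for every $d$. Take $R$ independent copies of $Y$ and of $G$, and let $\mathbf Y_i$ and $\mathbf G_i$ collect their $i$-th parts. Then
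\[
\bigl|\E\Psi(Q(\mathbf Y_1),\dots,Q(\mathbf Y_j))-\E\Psi(Q(\mathbf G_1),\dots,Q(\mathbf G_j))\bigr|\le\eps' .
\]
\end{fact}

\begin{fact}\label{fact:cdp}
Let $\mathbf G_1,\dots,\mathbf G_j$ be jointly Gaussian standard vectors whose joint covariance matrix has all eigenvalues at least $\lambda>0$. For every measurable $g\ge0$,
\[
\E\prod_{i=1}^jg(\mathbf G_i)\ge\bigl(\E\, g(\mathbf G_1)^\lambda\bigr)^{j/\lambda}.
\]
\end{fact}

\subsection{Analysis}
Put $\lambda=1-n/K$ and $b=n/\lambda$. Thus $1/n=1/K+1/b$, which is the source of the formula for $\rho$.

\begin{lem}\label{lem:prob}
For all $\alpha,p_0>0$ there is a $\zeta>0$, independent of $R$, such that the following holds if the game has value at most $\zeta$. For every $S\subseteq V$ and $j\in[n]$, the first $j$ vertices of a random hyperedge lie in $S$ with probability at least $(|S|/|V|)^{j/\lambda}-p_0$.
\end{lem}
\begin{proof}
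Let $f_u(x)$ be the probability that $(u,x)$ lies in $S$ after the resampling of step 3. Let $F_a(z)=\E_ef_{u_e}(z\circ\pi_e^{-1})$, for a uniform edge $e$ at $a$. The probability in question is $\E_a\E\prod_{i\le j}F_a(z_i)$, and $\E_a\E F_a=|S|/|V|$.

Let $\psi_1,\dots,\psi_{K-1}$ be an orthonormal basis of the mean-zero functions on $[K]$. For one label $\sigma$, put $Y_i=(\psi_r(z_i(\sigma)))_{r<K}$. For $i\ne i'$, the two colours form a uniform pair of distinct elements, so
\[
\E\,\psi_r(z_i(\sigma))\psi_{r'}(z_{i'}(\sigma))=-\frac{\mathbf 1[r=r']}{K-1}.
\]
The least eigenvalue of the covariance matrix of $(Y_1,\dots,Y_j)$ is therefore $1-\frac{j-1}{K-1}\ge\lambda$.

Let $Q$ be the expansion of $F_a$ in the product basis. Because of the resampling, it has the decay required in Fact~\ref{fact:inv}. Let $g$ be $Q$ clipped to $[0,1]$. Since $g^\lambda\ge g$, Fact~\ref{fact:cdp} gives $\E\prod_{i\le j}g(\mathbf G_i)\ge(\E g)^{j/\lambda}$. Apply Fact~\ref{fact:inv} twice, with $\Psi$ the product of the clipped coordinates and with $\Psi$ the first clipped coordinate. We obtain a $\tau>0$, valid for all $j\le n$, such that
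\begin{equation}\label{eq:good}
\E\prod_{i\le j}F_a(z_i)\ge(\E F_a)^{j/\lambda}-p_0/2
\end{equation}
whenever all influences of $F_a$ are at most $\tau$.

Call $a$ bad if some $\sigma$ has influence above $\tau$ on $F_a$, and label $a$ by such a $\sigma$. Influence is convex and at most $1$. So for at least a $\tau/2$ fraction of the edges $e$ at $a$, the label $\pi_e(\sigma)$ has influence at least $\tau/2$ on $f_{u_e}$. The influences of $f_u$ sum to at most $\max_dd(1-\alpha)^{2d}\le1/\alpha$, so $u$ has at most $2/(\tau\alpha)$ labels of that influence. Choosing one at random satisfies, in expectation, at least a $\tau^2\alpha/4$ fraction of the edges at each bad vertex. For $\zeta\le p_0\tau^2\alpha/8$, at most a $p_0/2$ fraction of $A$ is therefore bad. Averaging \eqref{eq:good} over $a$ and applying Jensen's inequality completes the proof.
\end{proof}

\begin{lem}\label{lem:sparse}
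Fix $\delta,\xi\in(0,1)$. For small enough $\zeta$, a randomized polynomial-time reduction maps a unique game with fixed $R$ to a hypergraph of rank $n$ and maximum degree at most $4n\delta^{-b-2}$. The following holds with probability at least $0.9$.
\begin{enumerate}
\item[(a)] If the value is at least $1-\zeta$, then all but $\xi|V|$ vertices have a $1$-balanced colouring with $K$ colours.
\item[(b)] If the value is at most $\zeta$, then every set of at least $2\delta|V|$ vertices contains $n$ vertices of some hyperedge, and every set of at least $2\delta^2|V|$ vertices contains $n/2$ vertices of some hyperedge.
\end{enumerate}
\end{lem}
\begin{proof}
Put $p_0=\delta^b/2$ and $\alpha=\xi p_0/(40n^2)$. Take $\zeta\le\alpha$ small enough for Lemma~\ref{lem:prob}. Draw $J=\lceil|V|/p_0\rceil\le2|V|/p_0$ independent random hyperedges. Call a vertex heavy if it occurs more than $2n/(p_0\delta^2)=4n\delta^{-b-2}$ times. There are at most $\delta^2|V|$ heavy vertices. Remove them from all hyperedges, but keep them in $V$.

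(a) Let $\ell$ be a labelling of value at least $1-\zeta$, and colour $(u,x)$ by $x(\ell(u))$. A random hyperedge repeats a colour with probability at most $n(\zeta+\alpha)\le2n\alpha$. Uncolour all vertices of the drawn hyperedges that do. Their expected number is at most $2n^2\alpha J\le\xi|V|/10$, and Markov's inequality applies.

(b) Consider a set $S$ with either $|S|\ge\delta|V|$ and $j=n$, or $|S|\ge\delta^2|V|$ and $j=n/2$. By Lemma~\ref{lem:prob}, each draw has $j$ vertices in $S$ with probability at least $\delta^b-p_0=p_0$. The probability that some such pair $(S,j)$ is missed by all draws is at most $2\cdot2^{|V|}e^{-p_0J}\le2(2/e)^{|V|}$. This is below $0.1$, as we may assume $|V|\ge10$. Given a set as in (b), apply this to its vertices that are not heavy.
\end{proof}

\begin{thm}\label{thm:width}
Assume (U). For every $\eps>0$ there are $\Delta_0$ and $c>0$ such that the following holds for all fixed $\Delta\ge\Delta_0$ and $m\ge1$, on instances of width at most $\Delta$.
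\begin{enumerate}
\item[(i)] Fix any $\xi>0$. Given $T^*$, no randomized polynomial-time algorithm distinguishes instances in which a $1-\xi$ fraction of the coflows can finish by time $T^*$ from instances in which less than an $\eps$ fraction can finish by time $(1-\eps)\rho T^*$.
\item[(ii)] No randomized polynomial-time algorithm has ratio $(1-\eps)\rho$ for the total weighted completion time. If $m\le cB$, none has ratio $(2-\eps)m$.
\end{enumerate}
\end{thm}
\begin{proof}
Assume $\eps\le1/10$; we rescale $\eps$ at the end. The parameters depend on $m$.

If $m\le\eps^3B$, put $q=\lceil1/\eps\rceil$, $K=qm$ and $t=1$. Let $n$ be the largest even integer that is at most $(1-\eps)K$. Then $b\le K/\eps\le2\eps B$ and $n\ge(1-3\eps)qm$.

If $m>\eps^3B$, put $q=1$, $K=\min\{m,\lceil B/\eps\rceil\}$ and $t=\lfloor m/K\rfloor$. Let $n$ be the largest even integer that is at most $(1-\eps)KB/(K+B)$. Then $1/b=1/n-1/K\ge1/((1-\eps)B)$. Also $KB/(K+B)\ge\rho/(1+\eps)$, and this tends to infinity with $\Delta$, uniformly in $m$.

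For large $\Delta$, both cases therefore give
\[
b\le(1-\eps)B,\qquad n\ge(1-3\eps)q\rho,\qquad K\le2B/\eps,\qquad Kt\le qm,\qquad m\le2Kt .
\]
Apply Lemma~\ref{lem:sparse} with $\delta=\eps/(8K)$, and output $I(\mathcal H,t)$ and $T^*=q$. Since $\ln(1/\delta)\le(1+o(1))\ln\ln\Delta$, the width is at most $4n\delta^{-b-2}+1\le\Delta^{1-\eps+o(1)}\le\Delta$.

In case (a) of that lemma, Lemma~\ref{lem:yes} finishes a $1-\xi$ fraction of the coflows by time $q$. In case (b), Lemma~\ref{lem:no} gives $|S_1|<2\delta|V|$ and $|S_2|<2\delta^2|V|$ on each core. As $n\delta\le1$, the total number of early coflows is less than
\[
m(2\delta+2n\delta^2)|V|\le8K\delta\,t|V|=\eps\,t|V| .
\]
This proves (i).

For (ii), choose $\xi=\eps/(q+nt)$, which does not affect the width. The average completion time can be made at most $(q+1)/2+\eps$ in case (a), and it is at least $(1-\eps)n$ in case (b). The gap is at least $(1-O(\eps))\rho$, and at least $(1-O(\eps))2m$ when $m\le\eps^3B$.
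\end{proof}

\section{Approximation Algorithms for Coflows of Bounded Width}\label{sec:alg}
Both algorithms accept arbitrary weights and demand matrices of width at most $\Delta$. A coflow then uses at most $2\Delta$ ports.

\paragraph{Algorithm 1 (total weighted completion time).}
Solve Chen's linear program for indivisible coflows, and number the coflows so that $\bar C_1\le\bar C_2\le\cdots$. By \cite[Section 4]{Chen}, the sum $\sum_kw_k\bar C_k$ is at most the optimum, and for every port $p$ and coflow $k$,
\begin{equation}\label{eq:lp}
r_k+L_{pk}\le\bar C_k,\qquad \sum_{l\le k}L_{pl}\le2m\bar C_k .
\end{equation}
Let $z=\lceil B\rceil$. For an assignment $h$ of coflows to cores, put
\[
\Phi_k=\sum_{p:\,L_{pk}>0}\ \prod_{l<k}\Bigl(1+(z-1)\frac{L_{pl}}{\bar C_k}\mathbf 1[h(l)=h(k)]\Bigr).
\]
Use conditional expectations to find an $h$ for which $\sum_kw_k\bar C_k\Phi_k$ is at most its mean under a uniformly random assignment. Then run Chen's list scheduling on each core. That is, whenever a flow is released or finishes, scan the released unfinished flows in the order of their coflows, and run each flow whose ports are not taken by an earlier one.

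\paragraph{Algorithm 2 (finishing almost all coflows).}
There are no release times. We are given $\eps\le1/2$, a time $T^*$, and the promise that weight at least $(1-\xi)W$ can be finished by time $T^*$, where $\xi=\eps^2/20$. Find vectors $v_0,v_1,v_2,\dots$ such that, with $y_k=\|v_k\|^2$ for each coflow $k$,
\begin{subequations}\label{eq:sdp}
\begin{align}
&\|v_0\|^2=m,\quad \ip{v_0}{v_k}=y_k\le1,\quad \ip{v_k}{v_l}\ge0&&\text{for all coflows }k,l,\\
&\textstyle\sum_lL_{pl}\ip{v_k}{v_l}\le T^*y_k&&\text{for all }k,p,\label{eq:local}\\
&\textstyle\sum_lL_{pl}\,y_l\le mT^*&&\text{for all }p,\label{eq:total}\\
&\textstyle\sum_kw_ky_k\ge(1-\xi)W.\label{eq:weight}
\end{align}
\end{subequations}
This semidefinite program is feasible. Take $v_0=(1,\dots,1)\in\mathbb R^m$. Let $v_k$ be the unit vector of the core of $k$ if $k$ finishes by time $T^*$ in the promised schedule, and $0$ otherwise. As usual, we ignore the exponentially small error of solving the program.

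Put $\beta=\eps/10$ and keep the coflows in $\mathcal G=\{k:y_k\ge1-\beta\}$. Assign them as follows.
\begin{enumerate}
\item If $m\le\eps B$, put them all on one core, and set $\Lambda=(1+\eps)mT^*$.
\item If $m\ge B/\eps$, assign them independently and uniformly, and set $\Lambda=(1+\eps)BT^*$.
\item Otherwise, set $\Lambda=(1+\eps)\rho T^*$, $u_k=v_k-(y_k/m)v_0$ and $\theta=\sqrt{2(1-3\beta)\ln m}$. Draw an independent standard Gaussian vector $g_h$ for each core $h$. Core $h$ \emph{captures} $k\in\mathcal G$ if $\ip{g_h}{u_k}\ge\theta$. Assign each captured coflow to the first core that captures it.
\end{enumerate}
Postpone every coflow that is unassigned or that uses a port with load above $\Lambda$ on its core. By K\H{o}nig's edge-colouring theorem, the other coflows can be sent by time $\Lambda$.

The Gaussian threshold in step 3 is that of Karger, Motwani and Sudan~\cite{KMS}. Bhattiprolu, Guruswami and Lee~\cite{BGL} used related programs for hypergraphs with balanced colourings.

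\subsection{Analysis}
The first analysis adapts the standard argument for random assignment in vector scheduling~\cite{CK}.

\begin{thm}\label{thm:list}
Algorithm 1 is deterministic and runs in polynomial time. With arbitrary release times, its ratio is $(2+o(1))B$ as $\Delta\to\infty$, uniformly in $m$.
\end{thm}
\begin{proof}
Given $h(k)$, the factors of each product in $\Phi_k$ are independent. So the conditional expectations can be computed in polynomial time. (If there are more cores than coflows, we simply give each coflow its own core.) By \eqref{eq:lp}, $\E\Phi_k\le2\Delta e^{2z}$.

Let $Z_k$ be the largest load that the coflows $l<k$ put on a port of $k$ on core $h(k)$, divided by $\bar C_k$. We have $L_{pl}/\bar C_k\le1$, and $z^a\le1+(z-1)a$ for $a\in[0,1]$. Hence $Z_k\le\log_z\Phi_k$. From time $r_k$ until a flow of $k$ finishes, one of its two ports always serves a coflow $l\le k$. Thus
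\[
C_k\le r_k+2(1+Z_k)\bar C_k\le(3+2\log_z\Phi_k)\bar C_k .
\]
By concavity of the logarithm, with weights $w_k\bar C_k$, the ratio is at most $3+2(\ln(2\Delta)+2z)/\ln z=(2+o(1))B$.
\end{proof}

\begin{lem}\label{lem:gauss}
Fix $\eps$, and let $\Delta$ be large. In step 3 of Algorithm 2, the coflows captured by a given core have load above $\Lambda$ at a given port with probability at most $\Delta^{-1-\eps/2}$.
\end{lem}
\begin{proof}
Let $p$ be the port. Let $\mathcal P$ be the set of probability vectors $a$ on $\mathcal G$ with $a_k\le L_{pk}/\Lambda$ for all $k$. If $\mathcal P$ is empty, the load cannot exceed $\Lambda$. Otherwise define
\[
F(g)=\max_{a\in\mathcal P}\sum_ka_k\ip{g}{u_k}.
\]
Suppose that the coflows captured by core $h$ have load above $\Lambda$. Their loads, normalized to sum to $1$, form a vector in $\mathcal P$, so $F(g_h)\ge\theta$.

We have $\ip{u_k}{u_l}=\ip{v_k}{v_l}-y_ky_l/m$. For $a\in\mathcal P$, constraint \eqref{eq:local} and the nonnegativity of $\ip{v_k}{v_l}$ give
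\[
\Bigl\|\sum_ka_ku_k\Bigr\|^2
\le\sum_ka_k\sum_l\frac{L_{pl}}{\Lambda}\ip{v_k}{v_l}-\frac{(1-\beta)^2}{m}
\le\frac{1}{1+\eps}\Bigl(\frac1m+\frac1B\Bigr)-\frac{1-2\beta}{m}
\le\frac1{(1+\eps)B}.
\]
So $F$ is Lipschitz with constant $((1+\eps)B)^{-1/2}$. By \eqref{eq:total} and $\|u_k\|\le1$,
\[
\E F\le\sum_{k\in\mathcal G}\frac{L_{pk}}{\Lambda}\E|\ip{g}{u_k}|\le\frac{2m}{\rho}\le2+\frac2\eps .
\]
In step 3 we have $\ln m=(1+o(1))\ln\ln\Delta$, and in particular $\theta\to\infty$. Gaussian concentration now gives
\[
\Pr[F\ge\theta]\le\exp\bigl(-(\theta-\E F)^2(1+\eps)B/2\bigr)\le\Delta^{-(1-3\beta)(1+\eps)+o(1)} .
\]
Finally, $(1-3\beta)(1+\eps)\ge1+0.55\eps$ because $\eps\le1/2$.
\end{proof}

\begin{thm}\label{thm:sdp}
For every $\eps\in(0,1/2]$ there is a $\Delta_0$ such that the following holds for all $\Delta\ge\Delta_0$ and all $m$. Suppose that there are no release times and that weight $(1-\eps^2/20)W$ can be finished by time $T^*$. Then Algorithm 2, which runs in polynomial time, finishes expected weight at least $(1-\eps)W$ by time $(1+\eps)^2\rho T^*$.
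\end{thm}
\begin{proof}
We have $m\le(1+\eps)\rho$ in step 1 and $B\le(1+\eps)\rho$ in step 2. So $\Lambda\le(1+\eps)^2\rho T^*$ in every case. By \eqref{eq:weight}, the weight outside $\mathcal G$ is at most $\xi W/\beta=\eps W/2$. It remains to show that each $k\in\mathcal G$ is postponed with probability $o(1)$ as $\Delta\to\infty$.

In step 1, constraint \eqref{eq:total} bounds every load by $mT^*/(1-\beta)\le\Lambda$, so no coflow of $\mathcal G$ is postponed.

In step 2, constraint \eqref{eq:local} gives $L_{pl}\le T^*$ for all $l\in\mathcal G$. Fix the core of $k$ and one of its ports. The load of the other coflows there, divided by $T^*$, is a sum of independent $[0,1]$ variables with mean at most $2$. It exceeds $x=(1+\eps)B-1$ with probability at most $(2e/x)^x=\Delta^{-1-\eps+o(1)}$. A union bound over the ports of $k$ finishes this case.

In step 3, $\|u_k\|^2\ge1-\beta-1/m\ge1-2\beta$ for large $\Delta$. Each core thus captures $k$ with probability at least $m^{-(1-3\beta)/(1-2\beta)-o(1)}$. The cores do so independently, so $k$ is unassigned with probability $o(1)$. By Lemma~\ref{lem:gauss}, some port of $k$ is overloaded on some core with probability at most $2m\Delta^{-\eps/2}=o(1)$.
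\end{proof}

\section{Results and Discussion}\label{sec:res}
\begin{cor}\label{cor:all}
Consider the best polynomial-time ratio for the total weighted completion time of indivisible coflows, with or without release times.
\begin{enumerate}
\item[(a)] Under (H), for $m\le N$, it is $\min\{m,\ln N/\ln\ln N\}$ up to a factor $O(\ln\ln N)$. The factor is a constant if $m=O(\ln N/(\ln\ln N)^2)$, or if $m\ge(\ln N)^{1+\eta}$ for a fixed $\eta>0$.
\item[(b)] Under (U), for fixed $m$ and $\Delta$, it is $\Theta(\min\{m,B\})$, with absolute constants.
\end{enumerate}
\end{cor}
\begin{proof}
For the upper bounds, take the better of Chen's algorithm and Algorithm 1, and note that the width is at most $N^2$.

For the lower bound in (a), let $m_0=\lfloor c\ln N/(\ln\ln N)^2\rfloor$, with $c$ from Theorem~\ref{thm:grow} for $\eps=1/2$ and $\kappa=2$. If $m\le(\ln N)^2$, apply that theorem with $\min\{m,m_0\}$ cores for the optimum. This is enough, because more cores cannot increase the optimum. If $m\ge(\ln N)^{1+\eta}$, apply Theorem~\ref{thm:many}. The reduction can choose the case after computing $m(N)$.

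The lower bound in (b) follows from Theorem~\ref{thm:width}(ii), since $\rho\ge\frac12\min\{m,B\}$. For $\Delta<\Delta_0$ it is trivial.
\end{proof}

Table~\ref{tab:res} compares the bounds. In its first two rows, Chen's ratio $4m$ cannot be improved by a constant factor larger than $2$. The constant $2$ in the lower bound is exact for diagonal demands, where a single core achieves $2m$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Goal & Cores & Lower bound & Upper bound & Hypothesis\\
\hline
$\sum w_kC_k$ & $m\le(\ln N)^{1-\eta}$ & $(2-\eps)m$ & $O(m)$ \cite{Chen} & $\mathrm{P}\ne\mathrm{NP}$\\
$\sum w_kC_k$ & $m\le c_\eps\ln N/(\ln\ln N)^2$ & $(2-\eps)m$ & $O(m)$ \cite{Chen} & (H)\\
$\sum w_kC_k$ & $(\ln N)^{1+\eta}\le m\le N$ & $\Omega(\frac{\eta\ln N}{\ln\ln N})$ & $O(\frac{\ln N}{\ln\ln N})$ & (H)\\
$\sum w_kC_k$, width $\Delta$ & any fixed $m$ & $(1-o(1))\rho$ & $O(\rho)$ & (U)\\
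almost all, width $\Delta$ & any fixed $m$ & $(1-o(1))\rho$ & $(1+o(1))\rho$ & (U)\\
\hline
\end{tabular}
\caption{Bounds for indivisible coflows. The last row assumes zero release times and is meant in the sense of Theorems~\ref{thm:width}(i) and~\ref{thm:sdp}.}
\label{tab:res}
\end{table}

The two sides of the last row meet for the same reason. Coflows that conflict at a port must use different cores among only $m$, which forces a correlation of about $-1/m$ between them. The algorithm gains this term in the norm bound of Lemma~\ref{lem:gauss}. The reduction loses it through the eigenvalue $\lambda$ in Lemma~\ref{lem:prob}.

\section{Concluding Remarks}\label{sec:end}
Under the stated hypotheses, the linear dependence on $m$ in Chen's guarantee is necessary until $m$ is almost logarithmic in $N$, and it can be removed after that. Two gaps remain. For $m$ between $\ln N/(\ln\ln N)^2$ and $(\ln N)^{1+o(1)}$, our bounds in terms of $N$ differ by up to a factor $O(\ln\ln N)$. For bounded width, we have determined the leading constant for finishing almost all coflows, but only the order of growth for the total weighted completion time. Our results do not address divisible coflows.

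\end{document}
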